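\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\vv}{{\bf v}}
\newcommand{\vp}{{\bf p}}
\newcommand{\additive}{{\sc sum}}
\newcommand{\alphapass}{$\alpha$-pass}

\title{The Cost of Exact Clique Inference with Few Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective models couple many labelings through symmetric clique potentials.
Their basic subroutine is {\em clique inference}: give one of $R$ values to each
of $n$ vertices so as to maximize the vertex potentials plus a function of the
value counts $n_v$. Gupta, Sarawagi and Diwan proved this NP-hard for the Potts
potential $\sum_v n_v^2$, and left open whether it can be solved in time like
$2^Rn^{c}$. We ask, for every potential $\sum_v f(n_v)$ with convex $f$, what
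feature of $f$ decides how the cost grows with $R$.

The answer is the number $\kappa(n)$ of linear pieces of $f$ on $[0,n]$. The
lengths and slopes of the pieces do not matter. Under the Exponential Time
Hypothesis, time $2^{O(R)}n^{O(1)}$ is possible if and only if $\kappa$ is
bounded. The problem is fixed-parameter tractable when $\kappa(n)=n^{o(1)}$.
When $\kappa(n)=n^{\Omega(1)}$, as for the Potts and entropy potentials, it is
W[1]-hard and has no $g(R)n^{o(R)}$ algorithm.

We also bound the exponent from both sides. Potts inference with just three
values is as hard as $(\max,+)$-convolution. On the other hand, for every convex
$f$ and polynomially bounded integer potentials, we give an exact algorithm with
runtime $n^{0.925R+O(1)}$ for fixed $R$. For large $R$ this is less than the
number of count histograms.
\end{abstract}

\section{Introduction}
Labeling tasks such as information extraction gain accuracy when related
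predictions are encouraged to agree. In the framework of Gupta, Sarawagi and
Diwan~\cite{gsd,gds}, agreement is rewarded by a clique potential that depends
only on how many vertices take each value. Computing a message out of the clique
is an instance of clique inference. The clique grows with the corpus, whereas
the values often come from a short list of labels. So one would like an exact
algorithm whose exponential behavior is confined to the number of values $R$.

For $R=2$, the \alphapass\ algorithm of~\cite{gsd} is exact for every symmetric
potential and takes $O(n\log n)$ time. The same time suffices for all the
messages~\cite{hopmap}. For larger $R$ one can go through the roughly $n^{R-1}$
histograms of counts, as the dynamic programs of~\cite{bauer,dezaonn} do. After
proving NP-hardness for Potts potentials, the authors of~\cite{gsd} point out
that their proof leaves room for an $O(2^Rn^c)$ algorithm. As far as we know,
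this has not been settled.

There are reasons to hope for such an algorithm. It exists for label
costs~\cite{delong} and for the hinge potentials of the robust $P^n$
model~\cite{robust}, where it is enough to guess one bit per value. Moreover,
Gutin et al.~\cite{gutin} proved that the feasibility version of the problem is
fixed-parameter tractable in $R$. In that version each vertex has a set of
allowed values and each value has an {\em arbitrary} set of allowed counts. The
closest hardness results need features that a clique does not have. The
W[1]-hardness result of~\cite{gutin} lets a vertex choose how many values it
takes. The one for norm maximization~\cite{knauer} designs its own polytope. In
our problem the clique potential is fixed and treats all values alike, so a
reduction controls only the vertex potentials.

We study the \additive\ potentials $\sum_vf(n_v)$ with convex $f$. These reward
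skewed counts, and they include all the potentials named above.

\vspace*{0.1in}
\noindent{\bf Example:} Take the Potts function $k^2$ and interpolate it
linearly between $0,1,2,4,8,\ldots$. This changes the clique potential by a
factor of at most $\frac98$. The new potential has an exact algorithm with
runtime $g(R)n^{O(1)}$. We will see that under the Exponential Time Hypothesis
(ETH) the old one does not, and that neither has an algorithm with runtime
$2^{O(R)}n^{O(1)}$.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
\hline
{\bf Pieces} & {\bf Examples} & {\bf Achievable} & {\bf Ruled out}\\
\hline
$O(1)$ & Label costs, hinge & $2^{O(R)}n^{O(1)}$ & \\
Unbounded, $n^{o(1)}$ & Interpolated Potts & $g(R)n^{O(1)}$ & $2^{O(R)}n^{O(1)}$\\
$n^{\Omega(1)}$ & Potts, entropy & $n^{O(R)}$ & $g(R)n^{o(R)}$\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab:main}Runtime of exact clique inference under ETH, by the
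number of linear pieces of $f$ on $[0,n]$.}
\end{table}

\subsection*{Contributions}
Our main contribution is the classification in Table~\ref{tab:main}. The upper
bounds come from the familiar device of guessing a linear piece for each value.
We show that this is optimal up to a constant factor in the exponent, both for
a large constant number of pieces and for polynomially many. Both lower bounds
come from one reduction, which assumes no smoothness or growth condition on $f$.
In particular, the question left open in~\cite{gsd} has a negative answer unless
FPT $=$ W[1].

Our second contribution concerns the constant in the exponent. We show that a
single Potts clique can simulate any pairwise model whose terms depend on
differences, with the $R$ values in the role of the variables. Consequently an
$O(n^{2-\epsilon})$ exact algorithm for three values would give one for
$(\max,+)$-convolution. Also, a runtime of $n^{cR+O(1)}$ with $c<\frac13$ would
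improve on the best known algorithm for $k$-Clique. In the other direction, we
achieve $c=0.925$ for every convex $f$ when the potentials are polynomially
bounded integers.

\subsection*{Outline}
Section~\ref{sec:pot} fixes the notation and states the hardness assumptions.
Section~\ref{sec:algo} contains the two exact algorithms. In
Section~\ref{sec:potts} we give a short lower bound proof that is special to
Potts potentials. Section~\ref{sec:general} has the longer construction for
arbitrary convex potentials, followed by the classification.
Section~\ref{sec:future} lists what remains open.

\section{Convex \additive\ Clique Potentials}
\label{sec:pot}
Fix a function $f$ on the non-negative integers, wlog with $f(0)=0$. We assume
that $f$ is convex, i.e.~that its slopes $\delta_j=f(j)-f(j-1)$ satisfy
$\delta_1\le\delta_2\le\cdots$.

\begin{definition}
An instance of clique inference for $f$ consists of vertex potentials
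$\psi_{iv}$ for $n$ vertices $i$ and $R$ values $v$. The task is to find an
assignment $\vv=(v_1,\ldots,v_n)$ that maximizes
\[
F(\vv)=\sum_{i=1}^n\psi_{iv_i}+\sum_{v=1}^Rf(n_v),
\qquad n_v=|\{i:v_i=v\}|.
\]
The maximum is called the MAP score.
\end{definition}

\begin{definition}
The number of pieces $\kappa(n)$ is the number of distinct slopes among
$\delta_1,\ldots,\delta_n$.
\end{definition}

The Potts function $\lambda k^2$ and the entropy function $\lambda k\ln k$, with
$\lambda>0$, both have $\kappa(n)=n$. A hinge $\lambda\max(0,k-k_0)$ with integer
$k_0$ has $\kappa(n)\le2$. For $k_0=1$ it amounts to charging $\lambda$ for each
value that is used.

We assume that $f$ is rational and that $f(0),\ldots,f(m)$ can be computed in
time polynomial in $m$. Entropy is treated separately in
Section~\ref{sec:class}. In our reductions we {\em forbid} some values for some
vertices. This is done with a sufficiently negative vertex potential. Adding a
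constant afterwards makes all vertex potentials positive, as in~\cite{gsd}.

ETH states that for some $c>0$, 3-SAT on $h$ variables cannot be solved in time
$O(2^{ch})$. We use two known consequences.
\begin{itemize}
\item[(E1)] $k$-Clique on graphs with $N$ nodes, which is W[1]-hard, has no
$g(k)N^{o(k)}$ algorithm~\cite{chen}.
\item[(E2)] For some $c_0>0$, 3-colorability of graphs with $h$ nodes and maximum
degree four cannot be decided in time $O(2^{c_0h})$. This is the sparsification
lemma~\cite{ipz} combined with the linear size reductions of~\cite{gjs}.
\end{itemize}

\section{Algorithms for Exact Clique Inference}
\label{sec:algo}
The baseline is to enumerate histograms. Finding the best assignment with a
given histogram is a transportation problem. When one unit of count moves from
one value to another, a single shortest path computation over the $R$ values
restores optimality. With a heap of vertices for each ordered pair of values, a
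walk through all histograms takes $O(n^{R-1}\log n)$ operations for fixed $R$.

\subsection{Enumerating Prices}
A convex function is the upper envelope of its linear pieces. This is a standard
way to represent higher order potentials~\cite{envelope}, and we claim no
novelty for this subsection. Let $S=\{\delta_1,\ldots,\delta_n\}$ and
$f^*(p)=\max_{0\le k\le n}(pk-f(k))$. For a vector $\vp$ of {\em prices}, one
per value, define
\begin{equation}
\label{eq:phi}
\Phi(\vp)=\sum_{i}\max_v\,(\psi_{iv}+p_v)-\sum_vf^*(p_v).
\end{equation}

\begin{claim}
\label{cl:price}
For any real $\vp$, an assignment that gives each vertex $i$ a value maximizing
$\psi_{iv}+p_v$ scores at least $\Phi(\vp)$. The MAP score equals
$\max_{\vp\in S^R}\Phi(\vp)$.
\end{claim}
\begin{proof}
We have $f(k)\ge pk-f^*(p)$ for all $p$. By convexity, equality holds at
$p=\delta_{\max(k,1)}$. Hence
$F(\vv)\ge\sum_i(\psi_{iv_i}+p_{v_i})-\sum_vf^*(p_v)$ for all $\vp$, with
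equality for some $\vp\in S^R$. Now maximize over $\vv$.
\end{proof}

\begin{theorem}
\label{th:enum}
Clique inference can be solved with $O(\kappa(n)^R\,nR)$ operations. This is
$2^{O(R)}n$ if $\kappa$ is bounded, and at most $g(R)n^2$ for some function $g$
if $\kappa(n)=n^{o(1)}$.
\end{theorem}
\begin{proof}
Evaluate $\Phi$ on all of $S^R$. If $\kappa(n)=n^{o(1)}$, then
$\sup_n\kappa(n)^R/n$ is finite for each $R$.
\end{proof}

\subsection{Beating Enumeration}
Fast matrix multiplication beats enumeration on {\em pairwise} objectives, as
shown by Ne\v{s}et\v{r}il and Poljak~\cite{np} and Williams~\cite{williams}. We
use their method in the following form. Suppose that there are $r$ variables
with $t$ states each, and that the objective is a sum of integer terms of total
magnitude at most $W'$, each involving at most two variables. Splitting the
variables into three groups gives a maximum weight triangle problem on
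$O(t^{\lceil r/3\rceil})$ nodes. One distance product~\cite{agm,cw} solves it, in
time $(rW')^{O(1)}t^{0.8r+O(1)}$.

This does not apply to $\Phi$ directly, because each vertex term in
Equation~\ref{eq:phi} involves all $R$ prices. However, if the prices are
confined to short ranges, a vertex is rarely undecided between three values.
Cutting space into cells that mostly avoid features of codimension two is an
idea of Overmars and Yap~\cite{oy}, who used it for Klee's measure problem.

Let $t=\lceil n^{3/8}\rceil$ and $b=\lceil n^{5/8}\rceil$. Pad $S$ with the next
larger integers until it has $bt$ distinct elements, which is harmless by
Claim~\ref{cl:price}. Cut it into $b$ blocks of $t$ consecutive elements. A
{\em cell} selects one block for each value $v$, and $J_v$ denotes the real
interval spanned by that block. A triple of values $\{u,v,w\}$ is {\em tangled}
in the cell if, for some vertex $i$, the intervals $\psi_{iu}+J_u$,
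$\psi_{iv}+J_v$ and $\psi_{iw}+J_w$ have a common point. The method is given in
Algorithm~\ref{alg:cells}.

\begin{algorithm}
\KwIn{Integer vertex potentials $\psi$, integer convex $f$}
\KwOut{A MAP assignment}
\ForEach{cell}{
  Greedily pick a maximal family of disjoint tangled triples\;
  $U\leftarrow$ the values outside these triples\;
  \ForEach{choice of prices in the cell for the values not in $U$}{
    Maximize $\Phi$ over the prices of $U$ by matrix multiplication\;
  }
}
\KwRet the assignment induced by the best prices found\;
\caption{Exact inference by cells}
\label{alg:cells}
\end{algorithm}

\begin{claim}
\label{cl:pairwise}
In the inner loop, each term of $\Phi$ depends on at most two prices of $U$.
\end{claim}
\begin{proof}
Fix a vertex $i$. Let $\theta$ be the largest left endpoint among the intervals
$\psi_{iv}+J_v$ with $v\in U$. A value of $U$ whose interval ends before $\theta$
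can be dropped from the maximum for $i$. The other intervals all contain
$\theta$. There are at most two of them, as $U$ has no tangled triple.
\end{proof}

\begin{claim}
\label{cl:rare}
The fraction of cells that have $j$ disjoint tangled triples is at most
$(3R^3n^{-1/4})^j$.
\end{claim}
\begin{proof}
Fix a triple and a vertex. If the three intervals meet, then the left endpoint of
one of them is a common point. There are $3b$ candidates for this point. Each
candidate determines all three blocks, because the blocks span disjoint
intervals. So in a uniformly random cell the triple is tangled with probability
at most $n\cdot3b/b^3\le3n^{-1/4}$. These events are independent for disjoint
triples, and there are at most $R^{3j}$ families of $j$ triples.
\end{proof}

\begin{theorem}
\label{th:fast}
Suppose that $f(0),\ldots,f(n)$ and all $\psi_{iv}$ are integers of magnitude at
most $W$. Then Algorithm~\ref{alg:cells} finds a MAP assignment in time
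$R^{O(R)}\,W^{O(1)}\,n^{0.925R+O(1)}$.
\end{theorem}
\begin{proof}
Correctness follows from Claims~\ref{cl:price} and~\ref{cl:pairwise}. Up to a
factor $(nRW)^{O(1)}$, a cell in which $j$ triples are picked costs
$t^{3j}t^{0.8(R-3j)}=t^{0.8R}t^{0.6j}$. Since $t^{0.6}\le2n^{1/4}$,
Claim~\ref{cl:rare} bounds the sum over all cells by
\[
b^R\,t^{0.8R}\sum_{j\le R/3}(6R^3)^j\;\le\;R^{O(R)}\,n^{(5/8+3/10)R}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Potts Potentials}
\label{sec:potts}
Vertex potentials contribute a concave function of the counts, and the Potts
term is convex. We now make the two cancel exactly on a set of dimension $R-1$.
On that set, small perturbations of the vertex potentials decide the optimum.

\begin{claim}
\label{cl:flat}
Let $R\ge3$. For $1\le u<v\le R$, let $h_{uv}$ be an arbitrary function from
$\{-B,\ldots,B\}$ to $[-1/R^2,0]$. There is a clique with $f(k)=k^2$, $R$ values
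and $R(R-1)B$ vertices whose MAP score is an explicit constant plus
\[
\max\Big\{\sum_{u<v}h_{uv}(q_u-q_v)\;:\;q\in\mathbb Z^R,\
|q_u-q_v|\le B\ \mbox{for all }u,v\Big\}.
\]
\end{claim}
\begin{proof}
For each pair $u<v$, the function $c_{uv}(z)=-Rz^2+h_{uv}(z)$ is concave, since
its second differences are at most $-2R+2/R^2$. Create $2B$ vertices for this
pair, and forbid them all values except $u$ and $v$. The $j^{th}$ one has
potential $c_{uv}(j-B)-c_{uv}(j-B-1)$ for $u$, and potential zero for $v$.
Suppose that $B+z_{uv}$ of them take $u$. By concavity, their best total vertex
score is $c_{uv}(z_{uv})-c_{uv}(-B)$.

Put $z_{vu}=-z_{uv}$ and $z_{uu}=0$. Then $n_u=(R-1)B+\sum_vz_{uv}$, so
$\sum_un_u^2$ is a constant plus
\[
\sum_u\Big(\sum_vz_{uv}\Big)^2
=R\sum_{u<v}z_{uv}^2-\sum_{u<v<w}(z_{uv}+z_{vw}+z_{wu})^2 .
\]
To check this identity, note that each pair lies in $R-2$ triples. So each square
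$z_{uv}^2$, and each product $z_{uv}z_{uw}$, has coefficient $2$ on both sides.
Hence, up to a constant, the best score for a given $z$ is
\[
\sum_{u<v}h_{uv}(z_{uv})-\sum_{u<v<w}(z_{uv}+z_{vw}+z_{wu})^2 .
\]
The first sum lies in $[-\frac12,0]$. The second is a non-negative integer that
vanishes at $z=0$, so it vanishes at every optimum. It vanishes exactly when
$z_{uv}=q_u-q_v$ for an integer vector $q$, e.g.~$q_u=z_{uR}$.
\end{proof}

Any finite tables $h_{uv}$ can be brought into the required range by a common
shift and scaling.

\begin{theorem}
\label{th:potts}
For Potts potentials:
\begin{itemize}
\item[(a)] If clique inference with three values can be solved in time
$O(n^{2-\epsilon})$ for some $\epsilon>0$, then the $(\max,+)$-convolution of two
integer sequences of length $N$ can be computed in time $O(N^{2-\epsilon'})$ for
some $\epsilon'>0$. Both bounds ignore factors polynomial in the bit length of
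the numbers.
\item[(b)] $k$-Clique on $N$ nodes reduces to clique inference with $R=k+1$,
$n=O(k^2N^2)$ and polynomially bounded integer potentials.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Cygan et al.~\cite{cygan}, it is enough to solve the following problem in
time $O(N^{2-\epsilon})$. Given sequences $a,b,c$ indexed by $0,\ldots,N-1$,
decide whether $a_i+b_j\le c_{i+j}$ whenever $i+j<N$. Use Claim~\ref{cl:flat}
with $R=3$ and $B=N$. Before scaling, set $h_{12}(i)=a_i$, $h_{23}(j)=b_j$ and
$h_{13}(l)=-c_l$, and make all other entries very negative. The clique has $6N$
vertices, and its MAP score reveals $\max_{i,j}(a_i+b_j-c_{i+j})$.

(b) We use the standard encoding of edges as differences in a Sidon set. Take
positive integers $s_1,\ldots,s_N\le B=O(N^2)$ whose differences $s_a-s_b$,
$a\ne b$, are all distinct~\cite{et}. For $u\le k$, let $h_{uR}$ be zero on
$\{s_1,\ldots,s_N\}$. For $u<v\le k$, let $h_{uv}$ be zero on
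$\{s_a-s_b: ab\mbox{ is an edge}\}$. All other entries are $-1/R^2$. The sum in
Claim~\ref{cl:flat} is zero iff each $q_u-q_R$ encodes a node and these $k$ nodes
are pairwise adjacent. Multiplying the objective by $R^2$ makes it integral.
\end{proof}

By part (a), the $O(n^2\log n)$ baseline for three values cannot be improved by a
polynomial factor unless the same is true of $(\max,+)$-convolution. By part (b),
a runtime of $n^{cR+O(1)}$ would solve $k$-Clique in time $N^{2ck+O(1)}$. For
$c<\frac13$ this would beat the $N^{\omega k/3+O(1)}$ bound of~\cite{np}, even if
the matrix multiplication exponent $\omega$ is $2$.

\section{Lower Bounds for Arbitrary Convex Potentials}
\label{sec:general}
The cancellation in Claim~\ref{cl:flat} rests on a quadratic identity. A general
convex $f$ satisfies no such identity. Its slopes may grow exponentially or
converge, and its pieces may have very uneven lengths. We therefore need a
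different construction.

We reduce from {\em bipartite constraint problems}. Such a problem has a
bipartite graph $(X,Y,E)$ of variables, with no isolated variable, and a relation
$A_{xy}\subseteq[N]\times[N]$ for each edge $xy$, where $[N]=\{1,\ldots,N\}$. It
is satisfiable if there are states $s_x,t_y\in[N]$ with $(s_x,t_y)\in A_{xy}$ for
all $xy\in E$. Let $d$ bound the degrees, and put
\[
L=4dN^2 .
\]

\begin{theorem}
\label{th:reduction}
Suppose that $\kappa(m)\ge L^3$. In time polynomial in $m$ and $|E|$, one can
construct a threshold $\tau$ and a clique inference instance for $f$ with
$R=4|X|+2|Y|$ values and at most $Rm$ vertices, such that the MAP score is at
least $\tau$ iff the constraint problem is satisfiable.
\end{theorem}

Two features of this statement make the resulting bounds tight. No values are
spent on the constraints, and the number of pieces required depends only on $d$
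and $N$.

The idea is as follows. Each variable $x\in X$ owns one group of vertices for
each of its states. It holds on to all the groups but one, and releases that
group to its neighbors. Each $y\in Y$ cuts the vertices that it receives at a
point that encodes its own state. Convexity tempts $y$ to take vertices from a
second group. To prevent this, we let $y$ operate on a stretch where the slope of
$f$ varies little, and let $x$ use slopes that are far apart.

\subsection{Lists}
We specify the vertex potentials by giving each value $v$ a {\em list}. This is a
sequence of positions $1,2,\ldots$, each holding one or more vertices. A vertex
appears at most once on a list. A vertex at position $j$ gets
$\psi_{iv}=-\delta_j$, and $v$ is forbidden for the vertices not on its list.

Fix an assignment. The {\em share} of $v$ is
$\sigma_v=f(n_v)+\sum_{i:v_i=v}\psi_{iv}$, so the score is $\sum_v\sigma_v$. A
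position on the list of $v$ is {\em filled} if one of its vertices takes $v$. If
several do, all but one of them are called {\em surplus}. With $c$ positions
filled, let
\[
D_v=\sum_{j\text{ filled}}\delta_j-\sum_{j=1}^c\delta_j .
\]

\begin{claim}
\label{cl:list}
(a) $D_v\ge0$, with equality if the filled positions form a prefix.
(b) If $j$ is filled and $j'$ is not, then $D_v\ge\delta_j-\delta_{j'}$.
(c) If there is no surplus, then $\sigma_v=-D_v$. In general, $\sigma_v$ is at
most $-D_v$ plus a term $\delta_{n_v}-\delta_j$ for each surplus vertex, where $j$
is the position of that vertex.
\end{claim}
\begin{proof}
Among all sets of $c$ positions, the first $c$ have the smallest sum of slopes.
Applying this to the filled set gives (a). Applying it after replacing $j$ by
$j'$ gives (b). For (c), write $f(n_v)=\delta_1+\cdots+\delta_{n_v}$, and match
the last $n_v-c$ terms with the surplus vertices.
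\end{proof}

\subsection{Two Scales of Slopes}
Call position $j$ a {\em step} if $j=1$ or $\delta_j>\delta_{j-1}$. There are at
least $L^3$ steps in $[m]$. Divide the first $L^3$ of them into $L^2$ {\em runs}
of $L$ consecutive steps. The {\em spread} of a run is the slope at its last step
minus the slope at its first step.

Pick a run of the smallest spread $\Delta$, and call it the {\em narrow run}. Let
$\gamma>0$ be a lower bound on the difference in slope between consecutive steps
of this run. Note that $\gamma\le\Delta$.

The {\em wide positions} are the first steps of the runs numbered
$1,L+1,\ldots,(L-1)L+1$. There are $L$ of them. From one to the next we pass
through $L$ whole runs, so the slopes at any two wide positions differ by at
least $L\Delta$. This pigeonhole argument is the only use that we make of the
shape of $f$.

\subsection{The Construction}
For each edge $xy\in E$, each $a\in[N]$ and each $b\in[2N]$, create a {\em test}
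vertex $T(x,a,y,b)$. Each variable occurs in at most $2dN^2=L/2$ tests.

\paragraph{Values of $x\in X$.}
Let the {\em group} $G_a$ consist of the tests $T(x,a,\cdot,\cdot)$ in any fixed
order. Create $N-1$ {\em separator} vertices $e_1,\ldots,e_{N-1}$, and form the
sequence
\[
Q_x=G_1,\;e_1,\;G_2,\;e_2,\;\ldots,\;e_{N-1},\;G_N ,
\]
which has at most $L$ vertices. The variable $x$ gets four values.
\begin{itemize}
\item The list of $\alpha_x$ has the vertices of $Q_x$, in order, at the first
$|Q_x|$ wide positions. It ends at the last of these. Every other position holds
one new {\em filler} vertex.
\item The list of $\bar\alpha_x$ consists of those fillers in reverse order.
\item The lists of $\beta_x$ and $\bar\beta_x$ are built in the same way from the
reverse of $Q_x$, with new fillers.
\end{itemize}

\paragraph{Values of $y\in Y$.}
For $b\in[2N]$ and a neighbor $x$ of $y$, the {\em slot} $(b,x)$ consists of the
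$N$ tests $T(x,\cdot,y,b)$. Order the slots of $y$ by $b$, breaking ties
arbitrarily. There are at most $2dN\le L/2$ slots. Let the narrow run begin at
position $w+1$. The variable $y$ gets two values.
\begin{itemize}
\item The list of $\rho_y$ begins with $w$ new {\em private} vertices, which
appear on no other list. The slots are placed, in order, at the initial steps of
the narrow run, one slot per step. The list ends at the position $\ell$ of the
last slot. Every other position holds one new filler.
\item The list of $\bar\rho_y$ begins with $w$ private vertices of its own. It
continues with the contents of positions $\ell,\ell-1,\ldots,w+1$ of the list of
$\rho_y$.
\end{itemize}

Each list has at most $m$ positions, and every vertex is alone at some position
of some list. So there are at most $Rm$ vertices. Only the slots hold more than
one vertex.

Let $F_0$ denote the score under the vertex potentials defined so far. A test is
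{\em released} if it takes a value $\rho_y$ or $\bar\rho_y$. Call $x$
{\em orderly} if the vertices of $Q_x$ that take $\alpha_x$ form a prefix of
$Q_x$, and those that take $\beta_x$ form a suffix. Call $y$ orderly if the slots
filled on the list of $\rho_y$ form a prefix of its slots. Prefixes and suffixes
may be empty.

\begin{claim}
\label{cl:group}
The released tests of an orderly $x$ all lie in one group.
\end{claim}
\begin{proof}
The vertices of $Q_x$ that take neither $\alpha_x$ nor $\beta_x$ are consecutive
in $Q_x$. They include no separator, because a separator has no other allowed
value.
\end{proof}

\begin{claim}
\label{cl:orderly}
Every assignment has $F_0\le0$. If some variable is not orderly, then
$F_0\le-\gamma$.
\end{claim}
\begin{proof}
Surplus occurs only at the values $\rho_y$ and $\bar\rho_y$, and only at
positions beyond $w$. The count of such a value is at most $\ell+L/2$. This does
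not exceed the last step of the narrow run, because at least $L/2$ steps of that
run come after $\ell$. So each surplus vertex contributes at most $\Delta$ in
Claim~\ref{cl:list}(c).

The tests in a slot $(b,x)$ come from different groups of $x$. By
Claim~\ref{cl:group}, every surplus vertex is therefore a test of some $x$ that
is not orderly. If $k_X$ variables of $X$ are not orderly, we get
\[
F_0\le-\sum_vD_v+k_X\,L\Delta/2 .
\]
By Claim~\ref{cl:list}(b), each such $x$ has $D_{\alpha_x}\ge L\Delta$ or
$D_{\beta_x}\ge L\Delta$. Likewise, each of the $k_Y$ variables $y$ that are not
orderly has $D_{\rho_y}\ge\gamma$. Hence
$F_0\le-k_XL\Delta/2-k_Y\gamma\le-(k_X+k_Y)\gamma$.
\end{proof}

\begin{claim}
\label{cl:zero}
For any states $s_x,t_y\in[N]$, there is an assignment with $F_0=0$ in which each
$x$ releases exactly the group $G_{s_x}$, and a released test $T(x,s_x,y,b)$
takes $\rho_y$ iff $b\le2t_y$.
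\end{claim}
\begin{proof}
Let each of $\alpha_x$ and $\beta_x$ take everything on its list that comes
before the first vertex of $G_{s_x}$ on that list. Let $\bar\alpha_x$ and
$\bar\beta_x$ take the remaining fillers. Each slot now has exactly one
unassigned test. Let $\rho_y$ take the unassigned vertices on its list up to and
including the last slot with $b=2t_y$. Let $\bar\rho_y$ take the vertices on its
list that are still unassigned. Every value fills a prefix of its list and has
no surplus. So all shares are zero by Claim~\ref{cl:list}.
\end{proof}

Thus all choices of states are tied for the optimum of $F_0$. We now break the
ties according to the constraints.

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
For $0\le b\le2N$, let $\chi_{xy}(a,b)=1$ if $b$ is even and
$(a,b/2)\in A_{xy}$, and let $\chi_{xy}(a,b)=0$ otherwise. In particular
$\chi_{xy}(a,0)=0$. Let $Z$ be the number of tests, and put
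\[
\mu=\frac{\gamma}{4Z},\qquad\epsilon=\frac{\mu}{2Z},\qquad
\tau=2N|E|\,\mu+|E|\,\epsilon .
\]
We add two bonuses to the vertex potentials of each test $T(x,a,y,b)$. It gets
$\mu$ for taking either $\rho_y$ or $\bar\rho_y$. For taking $\rho_y$ it gets a
further $\epsilon\,(\chi_{xy}(a,b)-\chi_{xy}(a,b-1))$.

Suppose that the states $s_x,t_y$ satisfy all constraints. The assignment of
Claim~\ref{cl:zero} releases $2N|E|$ tests. On each edge the second bonus
telescopes to $\epsilon\chi_{xy}(s_x,2t_y)=\epsilon$. So its score is $\tau$.

Conversely, take any assignment with score greater than $\tau-\epsilon$, which is
a positive number. The bonuses add up to at most $Z(\mu+\epsilon)\le\gamma/2$. By
Claim~\ref{cl:orderly}, all variables are orderly, and the bonuses alone exceed
$\tau-\epsilon$.

By Claim~\ref{cl:group}, at most $2N|E|$ tests are released. If there were fewer,
the bonuses would total at most $(2N|E|-1)\mu+Z\epsilon<\tau-\epsilon$. So each
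$x$ releases one whole group $G_{s_x}$, and each slot has exactly one released
test.

Since $y$ is orderly, for each edge $xy$ there is a number $b_{xy}\ge0$ such that
$T(x,s_x,y,b)$ takes $\rho_y$ iff $b\le b_{xy}$. For a fixed $y$ these numbers
differ by at most one. The bonuses total
\[
2N|E|\,\mu+\epsilon\sum_{xy\in E}\chi_{xy}(s_x,b_{xy}),
\]
so $\chi_{xy}(s_x,b_{xy})=1$ on every edge. In particular every $b_{xy}$ is even.
Hence for each $y$ they all equal one number $2t_y$, and the states $s_x,t_y$
satisfy every constraint.
\end{proof}

\subsection{The Classification}
\label{sec:class}
We first take $N$ and $d$ to be constants, and then let them grow.

\begin{theorem}
\label{th:single}
Assume ETH. There are absolute constants $c>0$ and $K_0$ such that, if
$\kappa(m)\ge K\ge K_0$ for some $m$, then clique inference for $f$ has no
$K^{cR}n^{O(1)}$ algorithm. Consequently it has a $2^{O(R)}n^{O(1)}$ algorithm if
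and only if $\kappa$ is bounded.
\end{theorem}
\begin{proof}
Let $K_0=180^3$, and let $r\ge1$ be the largest integer with
$(4(4r+1)9^r)^3\le K$. Then $\log_2K\le c_1r$ for an absolute constant $c_1$.

Given a graph with $h$ nodes and maximum degree four, split its nodes into
$k=\lceil h/r\rceil$ parts of size at most $r$. Part $i$ gets two variables $x_i$
and $y_i$, whose $N=3^r$ states describe its colorings. Require that $x_i$ and
$y_i$ describe the same proper coloring. Whenever an edge joins parts $i\ne j$,
require that $x_i$ and $y_j$ do not conflict. This constraint problem has
$d=4r+1$, and it is satisfiable iff the graph is 3-colorable.

As $L^3\le K$ and $m$ is a constant, Theorem~\ref{th:reduction} gives an instance
with $R=6k$ and $n=O(h)$. A $K^{cR}n^{O(1)}$ algorithm solves it in time
$2^{6cc_1h}h^{O(1)}$. For $c=c_0/(7c_1)$ this contradicts (E2).

If $\kappa$ is unbounded then $K$ can be arbitrarily large, which rules out
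$2^{O(R)}n^{O(1)}$. If $\kappa$ is bounded, Theorem~\ref{th:enum} applies.
\end{proof}

\begin{theorem}
\label{th:w1}
Suppose that $\kappa(n)\ge n^\eta$ for some $\eta>0$ and all large $n$. Then
clique inference for $f$ is W[1]-hard with parameter $R$. Under ETH it has no
$g(R)n^{o(R)}$ algorithm.
\end{theorem}
\begin{proof}
Take an instance of $k$-Clique on $N\ge k$ nodes. Use variables $x_1,\ldots,x_k$
and $y_1,\ldots,y_k$ whose states are the nodes. Require that $x_i=y_i$, and that
$x_i$ and $y_j$ are adjacent for $i\ne j$. Here $d=k$, so
Theorem~\ref{th:reduction} applies with $m=O((4kN^2)^{3/\eta})$. The instance has
$R=6k$ and $n=N^{O(1/\eta)}$. Both statements now follow from (E1).
\end{proof}

Theorems~\ref{th:enum}, \ref{th:single} and~\ref{th:w1} together give
Table~\ref{tab:main}. The lower bounds also hold for computing an exact message
out of the clique, since the MAP score is the largest max-marginal of any vertex.

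\subsubsection*{Entropy potentials}
The function $k\ln k$ is irrational, but both lower bounds still hold with
rational vertex potentials. Every position is a step, and the narrow run is the
last run because $f''(k)=1/k$ is decreasing. Also
$\delta_{j+1}-\delta_j\ge1/(j+1)$, so we may take $\gamma=1/m$. The proof of
Theorem~\ref{th:reduction} separates score $\tau$ from score at most
$\tau-\epsilon$, and $\epsilon=1/(8mZ^2)$ is inverse polynomial. Rounding each
vertex potential to within $\epsilon/(4n)$ leaves a gap of $\epsilon/2$. This gap
can be detected by evaluating the MAP assignment to logarithmically many bits.

\section{Conclusions and Future Work}
\label{sec:future}
We showed that for convex \additive\ potentials, the number of linear pieces
governs how the cost of exact inference grows with the number of values. Under
ETH, the single-exponential algorithm contemplated in~\cite{gsd} exists, up to
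the base of the exponential, exactly when $f$ is eventually linear. For Potts and
entropy potentials the exponent of $n$ must grow linearly with $R$. With small
integer potentials, it can still be made smaller than that of histogram
enumeration by a constant factor.

\subsection*{Future directions}
Theorem~\ref{th:single} covers every convex $f$. The split between
fixed-parameter tractable and W[1]-hard potentials leaves out those for which
$\log\kappa(n)/\log n$ has lower limit zero and a positive upper limit. For them,
the reduction in Theorem~\ref{th:w1} is efficient only on infinitely many input
sizes.

We have not determined the best constant $c$ in a runtime of $n^{cR+O(1)}$ for
Potts potentials. With polynomially bounded integers it is at most $0.925$, and
it is at least $\frac13$ barring progress on $k$-Clique. With arbitrary
potentials we know no bound below $1$. Finally, our reduction uses convexity
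throughout, and the dependence on $R$ for non-convex $f$ remains to be
classified.

\end{document}
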